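\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\io}{\boldsymbol{\iota}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rmdef}{\stackrel{\mathrm{def}}{=}}

\begin{document}
\begin{frontmatter}

\title{The Worst-Case Settling Time of Fluid Approximations of PEPA Models
with Two Component Types and One Synchronisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fluid approximation replaces the Markov chain underlying a large PEPA
model by ordinary differential equations (ODEs), and performance measures are
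read from the limit of their solution. This paper determines how long the
solution can take to approach that limit, for models with two component types
and one synchronisation, enabled in one local derivative of each type. Suppose
that every local derivative has total rate at most one, and that $T$ bounds
both the number of local derivatives of a type and the mean time needed to
reach the synchronising one. The eigenvalues of the two coefficient matrices
then suggest a settling time $O(T^2)$. We show that the worst case is
$\exp(\Theta(\sqrt{T\log T}))$. The lower bound comes from an explicit model
with a timeout, for any fixed integer population ratio $K\ge2$. Throughout
this time its solution oscillates with almost full amplitude, and for $K\ge4$
it delivers about a quarter of its equilibrium throughput. The upper bound
holds for all populations and starting states.
\end{abstract}

\end{frontmatter}

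\section{Introduction}

The stochastic process algebra PEPA~\cite{Hillston96} describes a system as a
cooperation of sequential components, and gives it the semantics of a
continuous time Markov chain (CTMC). When the components have many copies this
chain is too large to solve. The fluid approximation of
Hillston~\cite{Hillston05} keeps one real variable for each local derivative,
and so leads to a small set of piecewise linear ODEs. The limit of their
solution is taken as the steady state of the system.

Ding and Hillston~\cite{DH} studied when this limit exists. Their main
analytic result concerns models with two component types and one
synchronisation, whose ODEs switch between two coefficient matrices. They show
that the nonzero eigenvalues of both matrices have negative real parts. They
then argue that if one population is a sufficiently large multiple of the
other, the switching stops and the solution converges
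\cite[Theorems~7 and~8]{DH}. The multiple depends on the model, and no bound
is given on the time taken.

A limit describes a system only if it is approached in a reasonable time. We
therefore ask how far this convergence theorem can be made quantitative.
Choose the time unit so that each local derivative has total rate at most one.
Let $T$ bound the number of local derivatives of each type, and the mean time
which a component needs to reach its synchronising derivative. All nonzero
eigenvalues of the two matrices then have real parts at most $-1/(24T^2)$, so
one might expect a settling time polynomial in $T$.

We prove that the worst-case settling time is
\[
\exp\bigl(\Theta(\sqrt{T\log T})\bigr).
\]
The lower bound comes from a model of providers and of users who may time out.
The synchronisation holds the users together in a narrow pulse, which
dissolves extremely slowly. The model has its usual starting state, and the
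number of users per provider may be any fixed integer $K\ge2$. Thus neither
the eigenvalue property nor a fixed imbalance of the populations yields a
polynomial bound. The upper bound needs no condition on the populations, and
shows that the example is extremal up to the constant in the exponent.

Section~2 defines the class of models and estimates the eigenvalues. Section~3
proves the upper bound by following a single component. Section~4 constructs
the slow model, and its proofs can be read independently of Section~3.
Section~5 combines the bounds and draws a consequence for the underlying
CTMCs. Related work is discussed in Section~6, and Section~7 concludes.

\section{The PEPA models and their fluid approximations}

\subsection{Two component types and one synchronisation}

We consider the class treated in~\cite[Section~7.2]{DH}. There are $M>0$
components of type $X$ and $N>0$ of type $Y$. The only shared activity is
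enabled in the local derivatives $X_1$ and $Y_1$ and nowhere else, with finite
apparent rates $r,s>0$. It moves the two participants to local derivatives
with distributions $\al$ and $\al'$. As in~\cite{DH} there are no self-loops,
so $\alpha_1=\alpha'_1=0$. The individual activities are arbitrary, and define
infinitesimal generators $A$ for $X$ and $B$ for $Y$.

Write the populations as row vectors $\x,\y$, and let $\io=(1,0,\dots,0)$. The
derived ODEs are
\begin{equation}\label{eq:ode}
\x'=\x A+u(\al-\io),\qquad \y'=\y B+u(\al'-\io),\qquad
u=\min\{rx_1,sy_1\}.
\end{equation}
We call $u(t)$ the \emph{throughput}. For nonnegative initial values the
solution exists, is unique and nonnegative, and conserves $M$ and $N$
\cite[Theorems~1 and~5, Proposition~3]{DH}. Throughout, $\|\cdot\|$ is the
$\ell^1$ norm.

\begin{definition}\label{def:size}
Let $T\ge2$ be an integer. A model has \emph{size at most $T$} if, for each of
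its two types,
\begin{enumerate}
\item the activities of each local derivative, including the shared one, have
total rate at most $1$;
\item there are at most $T$ local derivatives;
\item from every local derivative, the mean time to reach the synchronising
derivative is at most $T$.
\end{enumerate}
\end{definition}

The first condition fixes the time unit. The third involves only individual
activities, and excludes components which are slow by themselves. Every model
in the class with irreducible components has finite size after a change of
time unit.

\begin{definition}
The \emph{settling time} $\tau(\varepsilon)$ of a solution with limit
$(\x^*,\y^*)$ is the least $t_0\ge0$ such that
\[
\frac{\|\x(t)-\x^*\|}{M}+\frac{\|\y(t)-\y^*\|}{N}\le\varepsilon
\qquad\text{for all }t\ge t_0.
\]
It is infinite if there is no limit. Its supremum over all models of size at
most $T$, all populations and all starting states is denoted by
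$\tau_T(\varepsilon)$.
\end{definition}

We write $e_i(t)=t^{i-1}e^{-t}/(i-1)!$, $t\ge0$, for the Erlang density, and
$E^i\varphi=e_i*\varphi$ for convolution with it. Functions of time vanish for
$t<0$ unless stated otherwise. The standard estimates (E1)--(E3) for $e_i$ are
listed in the appendix.

\subsection{Eigenvalues of the coefficient matrices}

A component which never has to wait for a partner has generator
$\bar A=A+r\io^{\mathsf T}(\al-\io)$ or
$\bar B=B+s\io^{\mathsf T}(\al'-\io)$. Let $Q_1$ and $Q_2$ be the coefficient
matrices of~\eqref{eq:ode} in the regions where $u=rx_1$ and $u=sy_1$. They
are block triangular, with diagonal blocks $\bar A,B$ and $A,\bar B$
respectively.

All chains below are uniformised: they move, or stay put, at the \emph{ticks}
of a Poisson process of rate one. The mean number of ticks needed to reach the
first derivative is at most $T$.

\begin{proposition}\label{pro:eigen}
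In a model of size at most $T$, let $W$ be one of $A,\bar A,B,\bar B$. If the
entries of a real vector $\vv$ sum to zero, then
\begin{equation}\label{eq:mix}
\|\vv e^{tW}\|\le 2\cdot2^{-t/(16T^2)}\|\vv\|.
\end{equation}
Every nonzero eigenvalue of $Q_1$ or $Q_2$ has real part at most $-1/(24T^2)$.
\end{proposition}

\begin{proof}
Started anywhere, the chain reaches state $1$ after $\sigma$ ticks, where
$\Ex\sigma\le T$. It then follows an independent discrete chain
$\zeta_0=1,\zeta_1,\dots$. If $\Pi$ is the number of ticks by time $t$ and
$\Pi\ge\sigma$, its state is $\zeta_{\Pi-\sigma}$. The Poisson law is unimodal
with maximum at most $t^{-1/2}$, so the laws of $\Pi-\sigma$ and $\Pi$ are
within $T/\sqrt t$ in total variation. Hence each row of $e^{tW}$ is within
$T/\sqrt t$ of the first row. At $t=16T^2$ any two rows are within $1/2$, and
iteration gives~\eqref{eq:mix}.

A left eigenvector of $W$ with nonzero eigenvalue has sum zero.
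Apply~\eqref{eq:mix} to its real and imaginary parts, and note that
$(\log2)/16>1/24$.
\end{proof}

\section{An upper bound: a probabilistic approach}

In this section the model has size at most $T$, and $\Lambda=\sqrt{T\log T}$.
We may assume that $T$ exceeds a large absolute constant. The letter $C$
denotes absolute constants which may change from line to line. The main step
is a lower bound on the throughput. The lemmas are stated for $X$ and apply
equally to $Y$.

\subsection{Excursions of a single component}

The vector $\x(t)/M$ is the distribution of a single component which performs
the shared activity at the time-dependent rate $u(t)/x_1(t)\le r$. This way of
writing the equations is taken from~\cite[Section~7]{DH}. Since
$x_1'\ge-x_1$ and $y_1'\ge-y_1$, for $0\le t\le t'$ we have
\begin{equation}\label{eq:slowdecay}
x_1(t')\ge e^{t-t'}x_1(t),\qquad u(t')\ge e^{t-t'}u(t),\qquad
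u(t)\le2\int_t^{t+1}u.
\end{equation}
The first inequality also holds for $H(t)=(e^{tA})_{11}$.

An \emph{excursion} begins when the component leaves $X_1$. Its \emph{length}
is the number of further ticks until it returns. Let $k_i$ be the rate at
which individual activities start excursions of length $i$. Let $f_i$ be the
probability that an excursion started by the shared activity has length $i$.
From $x_1'\ge-x_1+k_iE^ix_1$ we obtain
\begin{equation}\label{eq:renew}
x_1\ge k_iE^{i+1}x_1.
\end{equation}

Let $\vv(t)$ be the population on excursions started by the shared activity
since time $0$. Then $0\le\vv\le\x$ and $v_1=0$. This population returns to
$X_1$ at rate $\phi=\sum_if_iE^iu$, so $\vv'=\vv A+u\al-\phi\io$. Hence
$(\x-\vv)'=(\x-\vv)A+(\phi-u)\io$, and variation of constants gives
\begin{equation}\label{eq:duhamel}
x_1(t_1)H(t_2-t_1)+\int_{t_1}^{t_2}H(t_2-t)\phi(t)\dd t
\le x_1(t_2)+\int_{t_1}^{t_2}u
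\end{equation}
for $0\le t_1\le t_2$.

Put $\delta=T^{-3}$ and, with $\max\emptyset=0$, define
\[
h=\max\{i\le3T: k_i\ge\delta\},\qquad
l=\max\{i\le3T:\max(k_i,rf_i)\ge\delta\}.
\]
Thus $h\le l\le3T$.

\begin{lemma}\label{lem:window}
We have $\int_t^{t+2l+1}x_1\ge M/22$ for $t\ge2T$, and
$\int_t^{t+2h+1}H\ge1/22$ for $t\ge0$.
\end{lemma}

\begin{proof}
By Markov's inequality, the component visits $X_1$ in any interval of length
$2T$ with probability at least $1/2$. It then stays for one time unit with
probability at least $1/e$. This proves the first bound if $l\ge T$.

Let $l<T$. An excursion unfinished after $l$ ticks ends within $2T$ further
ticks with probability at least $1/2$. Therefore
\[
\sum_{i>l}(k_i+rf_i)\le2\sum_{l<i\le l+2T}(k_i+rf_i)\le8T\delta.
\]
Sample the path of each excursion when it begins. The probability that one of
length greater than $l$ begins during $[t-2T,t]$ is at most
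$16T^2\delta\le1/4$. So with probability at least $1/4$, the component is at
most $l$ ticks away from $X_1$ at time $t$. These ticks occur by time $t+2l$
with probability at least $1/2$. The mean time spent in $X_1$ during
$[t,t+2l+1]$ is thus at least $1/(8e)>1/22$.

For $H$, apply the same argument to the chain with generator $A$ started in
$X_1$. When $t<2T$, use its visit at time $0$.
\end{proof}

Put $\rho=\sqrt{l\log T}$, so that $\rho\le\sqrt3\Lambda$. Call the type $X$
\emph{patient} if $l>\Lambda$ and $h<\rho$. Informally, a patient component
stays near $X_1$ until it finds a partner. A type which is not patient never
becomes very scarce in $X_1$, whatever the other type does.

\begin{lemma}\label{lem:impatient}
If $X$ is not patient, then $x_1(t)\ge e^{-C\Lambda}M$ for $t\ge T^2/2$.
\end{lemma}

\begin{proof}
If $l\le\Lambda$, use Lemma~\ref{lem:window} on $[t-2l-1,t]$ together
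with~\eqref{eq:slowdecay}.

Otherwise $l>\Lambda$ and $\rho\le h\le l$. Let $J=\lceil l/\rho\rceil$. Then
$J\ge2$ and $J\log T\le2\rho$. Iterating~\eqref{eq:renew} gives
$x_1\ge\delta^jE^{j(h+1)}x_1$ for all $j\ge1$. For $\sigma$ in the interval
$I=[J(h+1),J(h+1)+2l+1]$, the integer $j=\lfloor\sigma/(h+1)\rfloor$ lies in
$[J,4J]$. By (E3), and since $(h+1)/J\le2\rho$,
\[
\delta^je_{j(h+1)}(\sigma)\ge
\frac{T^{-12J}e^{-(h+1)/J}}{5\sqrt{4J(h+1)}}\ge e^{-C\Lambda}.
\]
Summing the inequalities for $J\le j\le4J$ yields
$4Jx_1(t)\ge e^{-C\Lambda}\int_Ix_1(t-\sigma)\dd\sigma$. As
$\max I=O(T^{3/2})$, Lemma~\ref{lem:window} applies to the last integral.
\end{proof}

\subsection{A lower bound on the throughput}

For a patient type, an interval of low throughput must have been preceded by a
longer one.

\begin{lemma}\label{lem:patient}
Let $X$ be patient, and let $I=[t_1,t_2]$ satisfy $t_1\ge4T$ and
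$4\Lambda\le|I|\le10T$. Suppose that $u\le\epsilon$ on $I$ and
$rx_1(t_2)\le\epsilon$. Then
\begin{enumerate}
\item $u\le T^{24}\epsilon$ on $[t_1-l-\rho,\;t_2-l]$;
\item if $|I|\ge3l$, then $\epsilon\ge e^{-C\Lambda}M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $T$ we have $h<\rho\le l/8$. Hence $rf_l\ge\delta$, so both $r$ and
$f_l$ are at least $\delta$. The right side of~\eqref{eq:duhamel} is therefore
at most $2T^3\epsilon$, and this remains true if $t_1$ is replaced by any
point of $I$.

Since $\phi\ge\delta E^lu$, we obtain
\[
\int u(\sigma)\kappa(\sigma)\dd\sigma\le2T^6\epsilon,\qquad
\kappa(\sigma)=\int_IH(t_2-t)e_l(t-\sigma)\dd t.
\]
Suppose that $\sigma+l$ is within distance $\rho$ of $I$. Because
$2h+1\le\min(3\rho,|I|)$, some subinterval of $I$ of length $2h+1$ lies within
distance $4\rho$ of $\sigma+l$. On it, (E3) gives
$e_l(t-\sigma)\ge T^{-16}/(5\sqrt{3T})$. So $\kappa(\sigma)\ge T^{-17}$ by
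Lemma~\ref{lem:window}. The integral of $u$ over $[t_1-l-\rho,t_2-l+\rho]$ is
thus at most $2T^{23}\epsilon$, and~\eqref{eq:slowdecay} proves item~1.

If $|I|\ge3l$, Lemma~\ref{lem:window} provides $t'\in I$ with
$x_1(t')\ge M/(66l)$. The same lemma and~\eqref{eq:slowdecay} for $H$ give
$H\ge e^{-(2h+1)}/(22(2h+1))$ at all times. Item~2 follows from the first term
of~\eqref{eq:duhamel}, with $t'$ in place of $t_1$.
\end{proof}

\begin{proposition}\label{pro:flux}
For every starting state and all $t\ge T^2$,
\[
u(t)\ge e^{-C\Lambda}\min\{rM,sN\}.
\]
\end{proposition}

\begin{proof}
We construct intervals $I_i$ on which
$u\le\epsilon_i:=T^{24i}e^{4\Lambda}u(t)$. By~\eqref{eq:slowdecay} we can take
$I_0=[t-4\Lambda,t]$. Given $I_i$, choose a type which attains the minimum in
$u$ at the right end of $I_i$, and let $l,\rho$ be its parameters. If this
type is not patient, or if $|I_i|\ge3l$, we stop. In that case
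Lemmas~\ref{lem:impatient} and~\ref{lem:patient} give
\begin{equation}\label{eq:stop}
\epsilon_i\ge e^{-C\Lambda}\min\{rM,sN\}.
\end{equation}
Otherwise Lemma~\ref{lem:patient} provides $I_{i+1}$, of length
$|I_i|+\rho\le10T$. Since $\rho\ge\sqrt{|I_i|(\log T)/3}$ and
$|I_i|\ge\log T$,
\[
\sqrt{|I_{i+1}|}\ge\sqrt{|I_i|}+\tfrac15\sqrt{\log T}.
\]
So there are at most $16\sqrt{T/\log T}$ steps. Each moves the left end back
by at most $4T$. All the intervals therefore lie in $[T^2/2,\infty)$, as the
lemmas require. At the last step $\epsilon_i\le e^{388\Lambda}u(t)$,
and~\eqref{eq:stop} completes the proof.
\end{proof}

\subsection{The upper bound theorem}

Let $\pi,\pi'$ be the stationary distributions of $\bar A,\bar B$. They are
unique, and $\pi_1,\pi'_1\ge1/(T+1)$ by the mean return time formula. Put
\[
\hat\x=\frac{\pi}{r\pi_1},\qquad\hat\y=\frac{\pi'}{s\pi'_1},\qquad
u^*=\min\{r\pi_1M,\;s\pi'_1N\}.
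\]
Then $u^*\le\min\{rM,sN\}\le(T+1)u^*$. Moreover $r\hat x_1=1$ and
$\hat\x A+\al-\io=0$, and similarly for $\hat\y$. Hence subtracting
$\mu(\hat\x,\hat\y)$ from a solution of~\eqref{eq:ode} gives another solution,
with throughput $u-\mu$. The next lemma shows when the new solution is
nonnegative.

\begin{lemma}\label{lem:minor}
If $u\ge2\mu\ge0$ on $[t-2T^2,t]\subset[0,\infty)$, then $\x(t)\ge\mu\hat\x$.
\end{lemma}

\begin{proof}
On this interval $x_1\ge2\mu/r$, which settles the first entry. Let a circle
denote deletion of the index $1$. Put $\Gamma=(-A^\circ)^{-1}$ and
$\mathbf{g}=(\io A/r+\al)^\circ\ge0$. Then $\hat\x^\circ=\mathbf{g}\Gamma$, and
$(\x^\circ)'\ge\x^\circ A^\circ+2\mu\mathbf{g}$ on the interval. Since
$\int_0^\infty\sigma e^{\sigma A^\circ}\dd\sigma=\Gamma^2$,
\[
\x^\circ(t)\ge2\mu\,\mathbf{g}\int_0^{2T^2}e^{\sigma A^\circ}\dd\sigma
\ge2\mu\,\mathbf{g}\Bigl(\Gamma-\frac{\Gamma^2}{2T^2}\Bigr).
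\]
The entry $\Gamma_{ij}$ is the mean time spent in $X_j$ before reaching $X_1$,
starting from $X_i$. The strong Markov property at the first visit to $X_k$
gives $\Gamma_{ik}\Gamma_{kj}\le\Gamma_{kk}\Gamma_{ij}\le T\Gamma_{ij}$. There
are at most $T$ values of $k$, so $\Gamma^2\le T^2\Gamma$.
\end{proof}

We can now give the result of this section.

\begin{theorem}\label{thm:upper}
In a model of size at most $T$, every nonnegative solution of~\eqref{eq:ode}
converges, and its throughput tends to $u^*$. There is an absolute constant
$C$ such that, for $0<\varepsilon\le1$,
\[
\tau_T(\varepsilon)\le\exp\bigl(C\sqrt{T\log T}\bigr)\log(2/\varepsilon).
\]
\end{theorem}

\begin{proof}
Let $\epsilon=\frac12e^{-C\Lambda}$, where $C\ge1$ is the constant of
Proposition~\ref{pro:flux}. That proposition and Lemma~\ref{lem:minor} give
$(\x,\y)\ge\epsilon u^*(\hat\x,\hat\y)$ at time $3T^2$. Subtract this vector.
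What remains is a nonnegative solution, and its populations have
$(1-\epsilon)u^*$ in place of $u^*$.

After $k$ repetitions we find, for $t\ge3kT^2$, that
$u(t)=u^*-(1-\epsilon)^ku^*+\tilde u(t)$. Here $\tilde u$ is the throughput of
the remaining solution, so $0\le\tilde u\le(T+1)(1-\epsilon)^ku^*$. Thus
\[
|u(t)-u^*|\le2(T+1)u^*e^{-\epsilon t/(3T^2)}.
\]
Let $\pi^A$ be the stationary distribution of $A$, and put
$\x^*=u^*\hat\x+(M-u^*\|\hat\x\|)\pi^A$. The vector $\x-\x^*$ has sum zero and
satisfies
\[
(\x-\x^*)'=(\x-\x^*)A+(u-u^*)(\al-\io).
\]
Variation of constants, \eqref{eq:mix} and $u^*\le M$ give
$\|\x(t)-\x^*\|\le CT^3Me^{-\epsilon t/(3T^2)}$. The corresponding bound holds
for $\y$, and the theorem follows.
\end{proof}

\section{A matching lower bound: an analytic approach}

\subsection{A model with a timeout}

Fix an integer $K\ge2$. For a large multiple $n$ of $4$, put
\[
\Delta=\bigl\lceil\sqrt{n\log n}\,\bigr\rceil,\qquad q=n^{-1/3},\qquad
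n_+=n+(K-1)\Delta,\qquad n_-=n-\Delta.
\]
The type $X$ represents providers and $Y$ represents users.

\begin{model}\label{model}
With $X_{n/4+1}$ read as $X_1$ and $Y_{n_++1}$ as $Y_1$,
\begin{align*}
X_1&\rmdef(task,1).X_2\\
X_i&\rmdef(reset,1).X_{i+1}&&(2\le i\le n/4)\\
Y_1&\rmdef(task,1-q).Y_2+(timeout,q).Y_{K\Delta+2}\\
Y_j&\rmdef(think,1).Y_{j+1}&&(2\le j\le n_+)\\
&X_1[M]\underset{\{task\}}{\bowtie}Y_1[KM].
\end{align*}
\end{model}

The model has size at most $2n$, and all its rates lie in $[n^{-1/3},1]$. A
served user goes round a cycle of $n_+$ stages, and a user who times out goes
round one of $n_-$ stages. By homogeneity of~\eqref{eq:ode} we take $M=1$ in
the proofs. Put $K'=(1-q)K$ and
\[
a=x_1,\qquad b=(1-q)y_1,\qquad u=\min\{a,b\},\qquad p=a-u,\qquad m=b-u.
\]
Thus $p$ and $m$ measure the surplus of providers and of users. They are
nonnegative and $pm=0$. Also $a\le1$ and $b\le K$. Eliminating the other
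derivatives from~\eqref{eq:ode} gives
\begin{align}
a'&=-u+E^{n/4-1}u,&a(0)&=1,\label{eq:a}\\
b'&=-u-qm+(1-q)E^{n_+-1}u+qE^{n_--1}b,&b(0)&=K'.\label{eq:b}
\end{align}
With $F=E^{n/4}$ and $R=(1-q)E^{n_+}+qE^{n_-}$, their integrated forms are
\begin{align}
u+p&=Fu+Ep+e_1,\label{eq:aint}\\
u+m&=Ru+(1-q)Em+qE^{n_-}m+K'e_1.\label{eq:bint}
\end{align}

\subsection{Proof outline and notation}

Suppose that the users arrive in a pulse and find all providers waiting. About
the first $1/K$ of the pulse is served, and returns $(K-1)\Delta$ time units
late. The other users find no provider, time out, and return $\Delta$ units
early. So the front of the pulse is repeatedly sent to its back, which keeps
it narrow. Its period turns out to be
\[
P=n-1+\frac{K-1}{Kq}.
\]
Heuristically, a user escapes ahead of the pulse with probability
$q^{\Theta(n/\Delta)}$, and behind it with probability $e^{-\Theta(\Delta)}$.
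Our choice of $\Delta$ balances these two.

The difficulty is that escaped users occupy providers at the wrong time, and
these providers help further users to escape. We must show that this feedback
does not multiply the escaped population in every cycle. We assume that few
users have been present between pulses so far, and deduce that the pulses are
narrow (Section~\ref{sec:pulse}). We then recover the assumption with a better
bound (Section~\ref{sec:gap}), using an identity from which $u$ has been
eliminated.

Asymptotic notation refers to $n\to\infty$. Its constants may depend on $K$,
but never on time or on the index of a cycle. Put
\[
\beta=\frac18\sqrt{\frac{\log n}{n}},\quad \gamma=n^{-2/3},\quad
\omega=n^{5/6},\quad\eta=e^{-0.002\beta n},\quad k^*=\lfloor\eta^{-0.1}\rfloor.
\]
The symbol $\nu$ stands for any bound of the form $e^{-cn^{2/3}}$ with $c>0$,
and such quantities are called \emph{negligible}. They remain negligible after
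multiplication by $e^{O(\beta n)}$. By (E2), a density $e_i$ with $i\le2n$ has
negligible mass and first moment outside $[i-\omega/2,i+\omega/2]$. So, up to
a negligible error, $E^i\varphi(t)$ \emph{samples} a polynomially bounded or
$K$-Lipschitz function $\varphi$ only within $\omega/2$ of $t-i$. Note that
$|P-n_\pm|=O(\Delta)=o(\omega)$.

Let $\sigma_R$ be a random variable whose density is the kernel of $R$, and
let $\sigma_-$ have density $e_{n_--1}$. Since $e^{\beta\Delta}\sim n^{1/8}$
and $e^{2n\beta^2}=n^{1/32}$, (E1) gives
\begin{equation}\label{eq:drift}
\begin{split}
\Ex\,e^{\beta(P-\sigma_R)}&=O\bigl(n^{1/32}(n^{-1/8}+qn^{1/8})\bigr)=o(1),\\
\Ex\,e^{-\beta(P-\sigma_-)}&=O\bigl(n^{1/32}n^{-1/8}\bigr)=o(1).
\end{split}
\end{equation}

Define
\[
G(t)=q\int_0^tm,\qquad w=m+G-E^{n_--1}G.
\]
Then $0\le w\le Kn$, and $w$ is nonincreasing on every interval where $m=0$.
Let $\bar p$ equal $p$ for $t\ge0$ and $1$ for $t<0$.

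\begin{lemma}\label{lem:identity}
For $t\ge n/2$ we have $w-Fw=p-R\bar p+O(\nu)$.
\end{lemma}

\begin{proof}
Take Laplace transforms in the variable $z$, so that $\hat E=1/(1+z)$.
Equations~\eqref{eq:aint} and~\eqref{eq:bint} become
\[
(1-\hat F)\hat u=\hat E(1-z\hat p),\qquad(1-\hat R)\hat u=\hat E(K'-z\hat w).
\]
Eliminating $\hat u$ gives $(1-R)(\mathbf1-p)=(1-F)(K'\mathbf1-w)$, where
$\mathbf1$ is the indicator of $[0,\infty)$. For $t\ge0$ the left side equals
$R\bar p-p$. For $t\ge n/2$ the term $(1-F)\mathbf1$ is negligible.
\end{proof}

Write $a_j(\xi)=a(jP+\xi)$, and likewise for $b,u,p,m,w,G$ and their
convolutions. Define the \emph{gaps}
\[
\mathcal G_j(d)=[jP+d,\;(j+1)P-d].
\]
We say that the solution is \emph{quiet up to $k$} if $b\le\eta$ on
$\mathcal G_j(0.01n)$ for all $0\le j\le k$.

\begin{lemma}\label{lem:crude}
For $j\ge0$ and $0\le d\le0.01n$,
\[
\sup_{\mathcal G_j(d+0.003n)}b\le\int_{\mathcal G_{j-1}(d)}b+\nu.
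\]
The solution is quiet up to $1$, and $b(t)\le Ke^{-qt}+\nu$ on $[0,n/2]$.
\end{lemma}

\begin{proof}
We have $u+qm\ge qb$ and $u\le b$. So~\eqref{eq:b} gives
$b\le Ke^{-qt}+\kappa*b$, where $\kappa$ is the convolution of $e^{-qt}$ with
$(1-q)e_{n_+-1}+qe_{n_--1}$. This kernel is at most $1$, and has negligible
mass outside $[P-0.003n,P+0.003n]$. Both inequalities follow. Since $b=0$ at
negative times, two applications of the first show that the solution is quiet
up to $1$.
\end{proof}

In Lemmas~\ref{lem:cycle}--\ref{lem:u} we assume that
\begin{equation}\label{eq:quiet}
\text{the solution is quiet up to $k$, where }1\le k\le k^*.
\end{equation}

\subsection{Shape of the pulses}\label{sec:pulse}

For complex $|\lambda|\le\gamma$ define
\[
U_j(\lambda)=(1-\lambda)\int_{-P/2}^{P/2}e^{\lambda\xi}u_j\dd\xi,\qquad
V_j(\lambda)=(q-\lambda)\int_{-P/2}^{P/2}e^{\lambda\xi}m_j\dd\xi,
\]
and $Z_j=U_j+V_j$. Put
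\[
g_u(\lambda)=\Ex\,e^{\lambda(\sigma_R-P)},\qquad
g_m(\lambda)=\frac{q}{q-\lambda}\,\Ex\,e^{\lambda(\sigma_--P)}.
\]
Their derivatives at zero are $(1-q)n_++qn_--P$ and $1/q+n_--1-P$. The period
$P$ was chosen so that
\begin{equation}\label{eq:balance}
g_u'(0)=D,\qquad g_m'(0)=-\frac{D}{K'-1},\qquad\text{where }D\sim(K-1)\Delta.
\end{equation}

\begin{lemma}\label{lem:cycle}
Under~\eqref{eq:quiet}, the following hold for $0\le j\le k$.
\begin{enumerate}
\item On $[0.3n,P-0.01n]$ we have $a_j=1-O(n\eta)$ and $m_j=0$.
\item Uniformly in $|\lambda|\le\gamma$, we have $Z_0=K'+O(\eta^{0.9})$ and,
if $j\ge1$,
\begin{equation}\label{eq:rec}
Z_j=g_uU_{j-1}+g_mV_{j-1}+O(\eta^{0.9}).
\end{equation}
\item There is $\theta_j\in[-0.01n,0.01n]$ such that $m_j\le\sqrt\eta$ on
$[-P/2,\theta_j)$, $p_j=0$ on $[\theta_j,\theta_j+5\omega]$, and
\begin{equation}\label{eq:deplete}
a_j(\xi)\le e^{\theta_j-\xi}+O(n\eta)\qquad(\theta_j\le\xi\le0.2n).
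\end{equation}
For $j=0$ we have $\theta_0=0$, and the error in~\eqref{eq:deplete} is
negligible.
\item $U_j(0)=1+O(n\eta)$ and $V_j(0)=K'-1+O(\eta^{0.8})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:a}, $1-a(t)$ is the convolution of $u$ with the tail function of
$e_{n/4-1}$. At the times in item~1, the current gap contributes at most
$n\eta$ to it and earlier times contribute a negligible amount. So $a>b$,
which proves item~1.

For item~2, move $u+qm$ to the left side of~\eqref{eq:b}, multiply by
$e^{\lambda(t-jP)}$, and integrate over $|t-jP|\le P/2$, $t\ge0$. After
integration by parts, the left side is $Z_j$ plus boundary terms
$O(\eta e^{\gamma n})$. When $j=0$ there is the further term $-K'$, and the
right side is negligible. When $j\ge1$, split $u$ and $b$ inside the
convolutions into three parts.
\begin{itemize}
\item The parts in the gaps contribute at most $n\eta e^{O(\gamma n)}$.
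\item The parts within $0.01n$ of a multiple of $P$ other than $(j-1)P$
contribute a negligible amount.
\item For the part within $0.01n$ of $(j-1)P$, the integral over $t$ can be
extended to the whole line with negligible error, by (E2). This part
contributes $g_uU_{j-1}+g_mV_{j-1}$, up to $n\eta e^{O(\gamma n)}$.
\end{itemize}
Since $\gamma n=n^{1/3}$, all the errors are $O(\eta^{0.9})$.

Putting $\lambda=0$ in item~2 and using $j\le\eta^{-0.1}$, we obtain
\begin{equation}\label{eq:mass}
U_j(0)+V_j(0)=K'+O(\eta^{0.8}).
\end{equation}
For $|\xi|\le0.2n$, the convolution in~\eqref{eq:a} samples the preceding gap.
So at positive times in this range,
\begin{equation}\label{eq:inflow}
-u_j\le a_j'\le-u_j+2\eta.
\end{equation}
For $j=0$ we may replace $2\eta$ by $\nu$. Using item~1 for the preceding gap,
or $a(0)=1$, it follows that
\begin{equation}\label{eq:served}
U_j(0)=1-a_j(0.2n)+O(n\eta).
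\end{equation}
Hence $V_j(0)\ge1/2$ by~\eqref{eq:mass}. So there is a first
$\theta_j\in[-P/2,P/2]$ with $m_j(\theta_j)\ge\sqrt\eta$. It cannot lie in a
gap, and $\theta_0=0$.

While $m>0$ we have $u=a$ and $m=b-a$. Then~\eqref{eq:b}
and~\eqref{eq:inflow} give $m_j'\ge-qm_j-2\eta$ and $a_j'\le-a_j+2\eta$.
Therefore
\[
m_j(\theta_j+\zeta)\ge\sqrt\eta\,e^{-q\zeta}-2\eta/q>0
\qquad(0\le\zeta\le5\omega),
\]
because $q\omega=\sqrt n=o(\log(1/\eta))$. On this interval $p_j=0$ and
$a_j(\theta_j+\zeta)\le e^{-\zeta}+2\eta$. After it, $a_j'\le2\eta$ up to
$0.2n$. This proves item~3, and item~4 follows from~\eqref{eq:served}
and~\eqref{eq:mass}.
\end{proof}

Item~3 says that the served users precede the others. We now show that this
ordering keeps the pulses narrow, and holds them at the multiples of $P$.

\begin{lemma}\label{lem:narrow}
Under~\eqref{eq:quiet}, for $0\le j\le k$ we have $p_j=0$ on
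$[\omega,4\omega]$ and $m_j=0$ on $[0.3n-P,-\omega]$.
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle_u$ and $\langle\cdot\rangle_m$ denote averages over
$\xi\in[-P/2,P/2]$, with densities proportional to $u_j$ and $m_j$. Then
\begin{equation}\label{eq:avg}
U_j(\lambda)=U_j(0)(1-\lambda)\langle e^{\lambda\xi}\rangle_u,\qquad
V_j(\lambda)=V_j(0)(1-\lambda/q)\langle e^{\lambda\xi}\rangle_m.
\end{equation}

\emph{The mean.} Differentiate~\eqref{eq:rec} at zero, using Cauchy's estimate
for the error term. By~\eqref{eq:balance} and Lemma~\ref{lem:cycle}(4),
$Z_j'(0)=Z_{j-1}'(0)+O(n\eta^{0.8})$. Also $Z_0'(0)=O(n\eta^{0.9})$. Hence
$Z_j'(0)=o(1)$ for all $j\le k$, and~\eqref{eq:avg} gives
\begin{equation}\label{eq:mean}
\langle\gamma\xi\rangle_u+(K'-1)\langle\gamma\xi\rangle_m=O(\gamma/q)=o(1).
\end{equation}

\emph{The width.} Put
\begin{align*}
S_j&=\tfrac12\bigl(Z_j(\gamma)+Z_j(-\gamma)\bigr)
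=(1+o(1))\bigl(\langle\cosh\gamma\xi\rangle_u
+(K'-1)\langle\cosh\gamma\xi\rangle_m\bigr),\\
\Theta_j&=\langle\sinh\gamma\xi\rangle_m-\langle\sinh\gamma\xi\rangle_u.
\end{align*}
We have $\gamma\Delta=o(1)$, $n\le\Delta^2$ and $1/q\le\Delta$. By (E1), the
first-order Taylor expansions of $g_u$ and $g_m$ have error
$O(\gamma^2\Delta^2)$ at $\pm\gamma$. So~\eqref{eq:balance}, \eqref{eq:rec}
and~\eqref{eq:avg} yield, for $j<k$,
\begin{equation}\label{eq:S}
S_{j+1}-S_j=-\gamma D\,\Theta_j+O(\gamma^2\Delta^2)S_j.
\end{equation}
In particular $S_{j+1}=(1+o(1))S_j$. We show by induction that $S_j\le3K$,
starting from $S_0=K+o(1)$.

Suppose that $S_j\le3K$, so that both averages of $\cosh\gamma\xi$ are
bounded. By Lemma~\ref{lem:cycle}, almost all the mass of $m_j$ lies in
$\xi\ge\theta_j$, and at least half the mass of $u_j$ lies in
$\xi\le\theta_j+1$. It follows that
\begin{equation}\label{eq:theta}
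|\gamma\theta_j|=O(1).
\end{equation}
Let $\psi(\xi)=\sinh\gamma\xi-\sinh\gamma\theta_j$. Where $\psi<0$ we have
$m_j\le\sqrt\eta$, and where $\psi>0$ we have
$u_j\le e^{\theta_j-\xi}+O(n\eta)$. Therefore
\[
\Theta_j=\langle\psi\rangle_m-\langle\psi\rangle_u
=\langle|\psi|\rangle_m+\langle|\psi|\rangle_u-o(1).
\]
Both $|\gamma\xi-\gamma\theta_j|$ and $|\cosh\gamma\xi-\cosh\gamma\theta_j|$
are at most $|\psi|$. The first bound and~\eqref{eq:mean} give
$|\gamma\theta_j|\le\Theta_j+o(1)$. If $\Theta_j\le1/2$, the second bound then
gives
\[
S_j\le K\bigl(\cosh\tfrac12+\tfrac12+o(1)\bigr)<2K,
\]
so $S_{j+1}\le3K$. If $\Theta_j>1/2$, then $S_{j+1}<S_j$ by~\eqref{eq:S}. This
completes the induction.

By~\eqref{eq:theta}, $|\theta_j|=O(n^{2/3})\le\omega$, so $p_j=0$ on
$[\omega,4\omega]$. The bound on $S_j$ also gives
$\int_{-P/2}^{1-\omega}b_j=O(q^{-1}e^{-\gamma\omega})=o(1)$. Let $j\ge1$ and
$-0.01n\le\xi\le-\omega$. Since $b'\ge-b$, we have
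$b_j(\xi)\le2\int_\xi^{\xi+1}b_j=o(1)$. On the other hand
$a_j(\xi)=1-o(1)$, by~\eqref{eq:inflow} and Lemma~\ref{lem:cycle}(1). So
$m_j(\xi)=0$. The rest of the stated interval is covered by
Lemma~\ref{lem:cycle}(1), and for $j=0$ it consists of negative times.
\end{proof}

\subsection{Estimates between the pulses}\label{sec:gap}

We now bound $p$, $m$ and $u$ in turn. Put $\ell_j=V_j(0)$, so that
$\ell_j\le K$. By Lemma~\ref{lem:cycle}(1), $G_j$ is constant on
$[0.3n,P-0.01n]$, where it exceeds $G_{j-1}$ by $\ell_j$. The definition of
$w$ therefore gives
\begin{equation}\label{eq:wflat}
w_j=\ell_{j-1}+O(\nu)\quad\text{on }[-0.6n,-0.03n],\qquad1\le j\le k+1.
\end{equation}
For $0\le\xi\le0.2n$, the value $(Fw)_j(\xi)$ samples this interval. So by
Lemma~\ref{lem:identity},
\begin{equation}\label{eq:wzone}
w_j=\ell_{j-1}+p_j-(R\bar p)_j+O(\nu)\quad\text{on }[0,0.2n],
\qquad1\le j\le k.
\end{equation}
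The error here is negligible rather than of order $\eta$. This is what allows
us to improve on the assumption~\eqref{eq:quiet}.

\begin{lemma}\label{lem:p}
Under~\eqref{eq:quiet}, for $0\le j\le k$,
\[
p_j(\xi)\le e^{-\beta(0.2n-\xi)}\qquad(\xi\ge\omega).
\]
If $j\ge1$, then also $w_j\ge\ell_{j-1}-e^{-0.1\beta n}$ on $[2\omega,0.1n]$.
\end{lemma}

\begin{proof}
The first bound is trivial for $\xi\ge0.2n$, and holds for $\xi\le4\omega$ by
Lemma~\ref{lem:narrow}. For $j=0$ it follows from Lemma~\ref{lem:cycle}(3).

Suppose that it holds for $j-1$. For $2\omega\le\xi\le0.2n$,
\eqref{eq:drift} gives
\begin{equation}\label{eq:Rp}
(R\bar p)_j(\xi)=\Ex\,\bar p_{j-1}(\xi+P-\sigma_R)
\le o(1)e^{-\beta(0.2n-\xi)}+\nu.
\end{equation}
With~\eqref{eq:wzone}, this proves the bound on $w_j$. Now let
$4\omega<\xi\le0.2n$ and $p_j(\xi)>0$. Let $\xi'\ge4\omega$ be the last zero
of $p_j$ before $\xi$. Between these points $m=0$, so
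$w_j(\xi)\le w_j(\xi')$. By~\eqref{eq:wzone} at $\xi'$, the latter is at most
$\ell_{j-1}+\nu$. Then~\eqref{eq:wzone} at $\xi$ gives
$p_j(\xi)\le(R\bar p)_j(\xi)+\nu$, and~\eqref{eq:Rp} completes the induction.
\end{proof}

\begin{lemma}\label{lem:m}
Let $J_j(\xi)=q\int_\xi^{n/2}m_j$ and $\epsilon_1=e^{-0.09\beta n}$.
Under~\eqref{eq:quiet}, for $0\le j\le k$,
\[
J_j(\xi)\le Ke^{-\beta(\xi-2\omega)}+(j+1)\epsilon_1\qquad(\xi\ge0).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:ell}
\ell_j\le\ell_{j-1}+\nu\qquad(1\le j\le k).
\end{equation}
Let $W(\xi)$ be the maximum of $w_j$ on $[-0.6n,\xi]$, and let
$-0.03n\le\xi\le n/2$. If $m_j(\xi)>0$, then $p_j(\xi)=0$, and
Lemma~\ref{lem:identity} gives
\[
w_j(\xi)\le(Fw)_j(\xi)+\nu\le W(\xi-1)+\nu.
\]
Since $w_j$ is continuous, and nonincreasing where $m=0$, it follows that
$W(\xi)\le W(\xi-1)+\nu$ throughout this range. After at most $n$ such steps,
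\eqref{eq:wflat} gives $w_j(n/2)\le\ell_{j-1}+\nu$. But
$w_j(n/2)=w_{j+1}(n/2-P)=\ell_j+O(\nu)$, again by~\eqref{eq:wflat}. This
proves~\eqref{eq:ell}.

The lemma holds for $j=0$ by Lemma~\ref{lem:crude}, since $q\ge\beta$. It
holds for $0\le\xi\le2\omega$ because $J_j\le\ell_j\le K$. Suppose that it
holds for $j-1$. The definition of $w$ can be written as
\[
w_j(\xi)=m_j(\xi)+\ell_j-J_j(\xi)+\Ex\,J_{j-1}(\xi+P-\sigma_-),
\]
and $m_j=-J_j'/q$. By Lemma~\ref{lem:p}, \eqref{eq:ell} and~\eqref{eq:drift},
on $[2\omega,0.1n]$ we obtain
\[
J_j+J_j'/q\le o(1)Ke^{-\beta(\xi-2\omega)}+j\epsilon_1+3e^{-0.1\beta n}.
\]
Since $\beta/q=o(1)$, the function
$\chi(\xi)=Ke^{-\beta(\xi-2\omega)}+j\epsilon_1+3e^{-0.1\beta n}$ satisfies
the reverse inequality. Also $\chi(2\omega)\ge J_j(2\omega)$. Thus
$J_j\le\chi$ on $[2\omega,0.1n]$. For larger $\xi$ we have
$J_j(\xi)\le J_j(0.1n)\le\chi(0.1n)\le(j+1)\epsilon_1$.
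\end{proof}

\begin{lemma}\label{lem:u}
Let $\epsilon_2=e^{-0.06\beta n}$. Under~\eqref{eq:quiet}, for
$-1\le j\le k-1$,
\[
u_j(\xi)\le e^{-\beta(P-2\omega-\xi)}+(j+1)\epsilon_2\qquad(\xi\ge2\omega).
\]
\end{lemma}

\begin{proof}
The bound is trivial if $\xi\ge P-2\omega$ or $j=-1$. Suppose that it holds
for $j-1$.

Let $2\omega\le\xi\le0.1n$. By~\eqref{eq:aint} and Lemma~\ref{lem:p},
$u_j\le(Fu)_j+2e^{-0.1\beta n}$. Here $(Fu)_j$ samples $u_{j-1}$ on
$[0.7n,P-0.14n]$, so it is at most $j\epsilon_2+e^{-0.13\beta n}+\nu$. Hence
$u_j\le(j+1)\epsilon_2$.

Let $0.1n\le\xi\le P-2\omega$. Recall that $k\le e^{0.0002\beta n}$. By
Lemmas~\ref{lem:narrow} and~\ref{lem:m}, the integrals of $m_j$ and $m_{j-1}$
over $[0.08n,P-\omega]$ are at most $e^{-0.07\beta n}$. The terms $Em$ and
$E^{n_-}m$ in~\eqref{eq:bint} sample these ranges, and their kernels are at
most $1$. So $u_j\le(Ru)_j+2e^{-0.07\beta n}$. By~\eqref{eq:drift},
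\[
(Ru)_j(\xi)\le o(1)e^{-\beta(P-2\omega-\xi)}+j\epsilon_2+\nu,
\]
which completes the induction.
\end{proof}

\subsection{The lower bound theorem}

The preceding estimates close the induction on $k$, and give the main result
of this section.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix an
integer $K\ge2$, and let $n\to\infty$ through multiples of $4$. Uniformly over
all integers $0\le k\le\exp(c\sqrt{n\log n})$, the fluid approximation of
Model~\ref{model} satisfies
\begin{gather*}
x_1(kP+n/10)=o(1)M,\qquad x_1(kP+n/2)=(1-o(1))M,\\
\frac1P\int_{kP-P/2}^{kP+P/2}u=(1+o(1))\frac Mn.
\end{gather*}
\end{theorem}

\begin{proof}
The solution is quiet up to $1$ by Lemma~\ref{lem:crude}. Suppose
that~\eqref{eq:quiet} holds. Since $b=u+m$, Lemmas~\ref{lem:narrow},
\ref{lem:m} and~\ref{lem:u} give
\[
\int_{\mathcal G_{k-1}(0.004n)}b
\le O(n)\bigl(e^{-\beta(0.004n-2\omega)}+k\epsilon_1+k\epsilon_2\bigr)
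\le e^{-0.003\beta n}.
\]
By Lemma~\ref{lem:crude}, $b\le2e^{-0.003\beta n}$ on $\mathcal G_k(0.007n)$.
A second application gives $b\le3ne^{-0.003\beta n}\le\eta$ on
$\mathcal G_{k+1}(0.01n)$. So the solution is quiet up to $k+1$.

By induction it is quiet up to $k^*$. The three statements now follow from
items~3, 1 and~4 of Lemma~\ref{lem:cycle}. Finally
$\eta^{-0.1}=\exp(c\sqrt{n\log n})$ with $c=1/40000$.
\end{proof}

By Theorem~\ref{thm:upper}, the throughput of Model~\ref{model} eventually
tends to
\[
u^*=M\min\Bigl\{\frac4n,\;\frac{(1-q)K}{(1-q)n_++qn_-}\Bigr\}
=(1+o(1))\min\{4,K\}\frac Mn.
\]
So the limit overstates the throughput of every cycle in
Theorem~\ref{thm:lower} by a factor tending to $\min\{4,K\}$.

\section{The settling time and its relation to the CTMCs}

The two bounds agree up to the constant in the exponent.

\begin{theorem}\label{thm:main}
For each fixed $0<\varepsilon\le1/3$, as $T\to\infty$,
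\[
\tau_T(\varepsilon)=\exp\bigl(\Theta(\sqrt{T\log T})\bigr).
\]
The same holds if the supremum is restricted to $N=KM$, for any fixed integer
$K\ge2$, and to the starting state with all components in $X_1$ and $Y_1$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take
Model~\ref{model} with $n$ the largest multiple of $4$ not exceeding $T/2$. At
the times
\begin{equation}\label{eq:times}
t'=k^*P+n/10,\qquad t''=k^*P+n/2,
\end{equation}
the values of $x_1/M$ differ by more than $2/3$. They cannot both be within
$1/3$ of the limit, so $\tau(\varepsilon)\ge t'$.
\end{proof}

The example also limits the probabilistic approach of~\cite{DH}. Multiply the
starting state of a model by an integer $i$, and let $\hat M_i(t)$ be the
expected state of the resulting CTMC, divided by $i$. For each $t$,
$\hat M_i(t)$ tends to $(\x(t),\y(t))$ as $i\to\infty$
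\cite[Lemma~1]{DH}; this follows from Kurtz's theorem~\cite{Kurtz}. The
``particular condition'' of~\cite[Proposition~6]{DH} asks for exponential
convergence of $\hat M_i(t)$, uniformly along a sequence of values of $i$.

\begin{corollary}
Consider Model~\ref{model} with $K$ fixed and $n$ sufficiently large. Suppose
that $A_0,B_0>0$ satisfy
$\|\hat M_i(t)-\hat M_i(\infty)\|\le B_0Me^{-A_0t}$ for all $t\ge0$ and
infinitely many $i$. Then
\[
A_0\le\exp\bigl(-c\sqrt{n\log n}\bigr)\log(3B_0).
\]
\end{corollary}

\begin{proof}
At the times~\eqref{eq:times} we have
$\|\hat M_i(t')-\hat M_i(t'')\|\le2B_0Me^{-A_0t'}$. As $i\to\infty$, the left
side has a limit of at least $2M/3$. So $A_0t'\le\log(3B_0)$, and
$t'\ge\exp(c\sqrt{n\log n})$.
\end{proof}

\section{Related work}

The closest work is that of Ding and Hillston~\cite{DH}, together with Ding's
thesis~\cite{Ding}. The class of models, the two coefficient matrices and the
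signs of their eigenvalues come from there. Hayden and Bradley~\cite{HB} and
Tribastone, Gilmore and Hillston~\cite{TGH} developed the fluid semantics and
its relation to the CTMC. We know of no earlier superpolynomial lower bound on
the settling time for this class with polynomially bounded hitting times, and
of no upper bound in terms of the size alone.

With many synchronisations much more is possible. Recalde, Haddad and
Silva~\cite{RHS} simulate Turing machines by timed continuous Petri nets under
infinite server semantics. Equations~\eqref{eq:ode} contain just one minimum.
For general piecewise linear systems with two regions, Carmona et
al.~\cite{CFPT} showed that two stable matrices can combine into an unstable
system. In our class every solution converges, and the eigenvalues fail to
predict the time taken.

Long transients are known in other settings. Carr and Pego~\cite{CP} proved
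exponentially slow motion of fronts in a bistable reaction--diffusion
equation, and metastable oscillations occur in delay equations~\cite{GMP}.
Perry and Whitt~\cite{PW} describe a queueing control whose fluid limit can
oscillate indefinitely. Floyd and Jacobson~\cite{FJ} observed that weakly
coupled periodic processes can bunch together, and metastability caused by
timeouts and retries has been studied with CTMCs~\cite{meta}.

Several of our tools are classical. The repeated subtraction in
Theorem~\ref{thm:upper} follows Doeblin's minorisation argument for Markov
chains. Translation invariance was used by Angeli and Sontag~\cite{AS} to
prove convergence of monotone systems; we do not assume monotonicity. The
confinement in Lemma~\ref{lem:narrow} resembles that of diffusions whose drift
depends on rank~\cite{BFK}.

\section{Conclusions}

For PEPA models with two component types, one synchronisation and size at most
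$T$, we have shown that the worst-case settling time of the fluid
approximation is $\exp(\Theta(\sqrt{T\log T}))$. Each linear regime alone
relaxes in polynomial time. A single timeout is enough to produce the
difference, and during the transient the equilibrium throughput can be wrong
by a factor close to four. A convergence theorem for this class therefore does
not by itself justify using the limit over a polynomial time horizon.

The results are asymptotic, and we have not optimised the constants or the
size at which the estimates take effect. We have also treated the CTMC only in
the limit of large populations. It remains open how large the populations of
Model~\ref{model} must be before its stationary throughput is close to the
fluid value.

\appendix
\section{}

We collect the estimates used for the Erlang density. Let $\sigma$ have
density $e_i$, and note that $0\le e_i\le1$.

\medskip\noindent\textbf{(E1)} For complex $|\lambda|\le1/2$,
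\[
\Ex\,e^{\lambda\sigma}=(1-\lambda)^{-i}=e^{i\lambda+\vartheta},\qquad
|\vartheta|\le i|\lambda|^2.
\]
Here $i$ is the number of stages. The bound follows from the power series of
the logarithm.

\medskip\noindent\textbf{(E2)} For $i\le2n$ and $d\ge0$,
\[
\Pr(|\sigma-i|\ge d)\le2\exp\bigl(-\min\{d^2/(8n),\,d/4\}\bigr).
\]
This is Chernoff's bound, using (E1) with $\lambda=\pm\min\{d/(4n),1/2\}$.

\medskip\noindent\textbf{(E3)} For $|t-i|\le i/2$,
\[
e_i(t)\ge\frac{1}{5\sqrt i}\exp\bigl(-(t-i)^2/i\bigr).
\]
Indeed, put $t=i(1+z)$. Then $e_i(t)=e_i(i)(1+z)^{i-1}e^{-iz}$. Stirling's
bound gives $e_i(i)\ge1/(e\sqrt i)$, and for $|z|\le1/2$ we have
$\log(1+z)-z\ge-z^2$ and $(1+z)^{-1}\ge2/3$.

\end{document}
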